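\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.}\ }
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{Optimal prediction from a finite past\\ for nonlinear ARCH models with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact asymptotic cost of not observing the infinite past in the model $r_t=\zeta_t\sigma_t$, $\sigma_t^2=Q^2(\sum_{j\ge1}b_jr_{t-j})+\gamma\sigma_{t-1}^2$, which includes the long memory quadratic ARCH (GQARCH) process. We assume the usual contraction condition for finite variance, a smooth nonconstant Lipschitz function $Q$ separated from zero, and a positive innovation density with bounded second log-derivative. The weights satisfy $b_1\neq0$ and $\sum_j j(b_j-cj^{d-1})^2<\infty$, where $c\ne0$ and $0<d<1/2$. Then the best forecast from $n$ observations has excess logarithmic loss asymptotic to $d^2\log^2n/(2\pi^2n)$, and the mutual information between the past and the sample is asymptotic to $d^2\log^3n/(6\pi^2)$. The constants depend on $d$ only. The customary truncated filter has losses of order $n^{2d-1}$ and $n^{2d}$, respectively. Under a higher moment condition we also obtain the exact asymptotic mean square error of the optimal log-volatility filter. For the GQARCH model with known innovation density, an explicit forecast attains the cumulative bound without knowing the parameters.
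\end{abstract}

\noindent{\it Keywords:} quadratic ARCH process; long memory; finite past; nonlinear prediction; predictive information

\section{Introduction}

Doukhan et al.~\cite{DGS} and Grublyt\.e and \v Skarnulis~\cite{GS} introduced the conditionally heteroscedastic model
\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad \sigma_t^2=Q^2(X_t)+\gamma\sigma_{t-1}^2,\qquad X_t=\sum_{j=1}^\infty b_jr_{t-j},
\end{equation}
where $\{\zeta_t\}$ are standardized i.i.d.\ variables and $Q$ is a Lipschitz function. Its main example is the GQARCH model
\begin{equation}\label{gq}
Q^2(x)=\omega^2+(a+x)^2,\qquad b_j=cj^{d-1},\qquad 0<d<1/2 .
\end{equation}
This model has the long memory and the leverage effect of the LARCH process \cite{Rob,GRS}, and its volatility is separated from zero if $\omega>0$.

The volatility in \eqref{model} is a function of the whole past, but a sample contains only $r_1,\dots,r_n$. The customary remedy is to replace the missing returns by zeros, which leaves an error of order $t^{d-1/2}$ at time $t$. This error is the main obstacle in the inference for \eqref{gq}. Grublyt\.e, Surgailis and \v Skarnulis~\cite{GSS} proved that the quasi-maximum likelihood estimator given the infinite past is $\sqrt n$-consistent. For a computable version they had to discard all but $n^\beta$ terms of the likelihood, $\beta<1-2d$. The same restriction appears for the LARCH model in Beran and Sch\"utzner~\cite{BS}. See also Bardet~\cite{Bar} and, for truncation bias in ARCH($\infty$) models, Robinson and Zaffaroni~\cite{RZ}. These works bound the error of truncation. They do not tell how well the volatility and the likelihood \emph{can} be approximated from the sample.

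The present paper answers this question. Let $D_n$ be the smallest expected excess logarithmic loss of a forecast of $r_n$ based on $r_1,\dots,r_{n-1}$, relative to the forecast given the infinite past. The sum $I_n=D_1+\dots+D_n$ is the expected gap between the log-likelihood given the infinite past and the exact log-likelihood of the sample. It is also the mutual information between the past and the sample, called the predictive information in \cite{BNT}. We prove that
\begin{equation}\label{main}
D_n\sim\frac{d^2}{2\pi^2}\,\frac{\log^2n}{n},\qquad I_n\sim\frac{d^2}{6\pi^2}\,\log^3n .
\end{equation}
We assume that $Q$ and the innovation density are smooth and positive, $Q$ is nonconstant, $b_1\ne0$, $\sum_j j(b_j-cj^{d-1})^2<\infty$, and the contraction condition of \cite{GS} holds; see Sec.~3. Only second moments are needed. For \eqref{gq} with $\omega>0$ and $c\neq0$, this covers the entire region where a stationary solution with finite variance exists.

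The limits in \eqref{main} do not depend on $Q$, $\gamma$, $c$ or the innovation density. The truncated filter loses a quantity of order $n^{2d-1}$ per step, so it is suboptimal by almost a factor $n^{2d}$. Up to logarithms, the unobserved past costs no more than one unknown parameter, however strong the memory.

For linear processes the corresponding problem is classical. The Gaussian ARFIMA$(0,d,0)$ process has partial autocorrelations $d/(n-d)$ (Hosking~\cite{Hos}; see Inoue~\cite{Ino} for extensions), whence $D_n\sim d^2/(2n)$ and $I_n\sim(d^2/2)\log n$. Thus $D_n$ in \eqref{main} is the linear answer multiplied by $\pi^{-2}\log^2n$, and $I_n$ lies strictly between the logarithmic and the power growth discussed in \cite{BNT}. We know of no earlier sharp result of this kind for a long memory ARCH model. Linear prediction theory gives nothing here, since the $r_t$ are uncorrelated.

The reason for \eqref{main} is the following. The contribution of the presample to $X_t$ is essentially an analytic function of $t$, and every new return is a noisy measurement of this function. On a logarithmic time scale it resembles a stationary signal with spectral density $e^{-2\pi|y|}$, observed at signal-to-noise ratio $n^{2d}$. The main difficulty is the lower bound. The presample is neither Gaussian nor independent, and a change in one past return alters all later volatilities. We construct adapted perturbations which cancel this feedback at a small cost.

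In Sec.~2 we recall the stationary solution. Sec.~3 contains the assumptions and defines the forecasts. The theorems and the four lemmas behind them are stated in Sec.~4 and proved in Sec.~5.

\section{Properties of stationary solution}

Let $\F_t=\sigma(\zeta_s,s\le t)$ and $B_2=\sum_{j\ge1}b_j^2$, and let $\Lip$ be the Lipschitz constant of $Q$. A stationary solution of \eqref{model} is an adapted stationary process with $m:=\E r_0^2<\infty$ such that the series $X_t$ converges in $L^2$ and $\sigma_t^2=\sum_{\ell\ge0}\gamma^\ell Q^2(X_{t-\ell})$.

\begin{prop}[{\cite[Thm.~4]{GS}}]\label{exist}
Let $0\le\gamma<1$ and $\Lip^2B_2<1-\gamma$. Then \eqref{model} has a unique stationary solution. If $p>2$, $\E|\zeta_0|^p<\infty$ and $B_2$ is small enough, then $\E|r_0|^p<\infty$.
\end{prop}

The solution is a limit of solutions started in the remote past, so it is an ergodic martingale difference sequence. For \eqref{gq} we have $\Lip=1$, and the condition $B_2<1-\gamma$ is also necessary.

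If nonnegative sequences $s_t,\bar s_t$ satisfy $s_t^2=Q^2(x_t)+\gamma s_{t-1}^2$ and $\bar s_t^2=Q^2(\bar x_t)+\gamma\bar s_{t-1}^2$ for $t>n$, the triangle inequality in $\ell^2$ gives
\begin{equation}\label{lip}
(s_t-\bar s_t)^2\le\Lip^2\sum_{\ell=0}^{t-n-1}\gamma^\ell(x_{t-\ell}-\bar x_{t-\ell})^2+\gamma^{t-n}(s_n-\bar s_n)^2 .
\end{equation}
For $t\ge1$ we separate the sample from the presample:
\[
X_t=\widetilde X_t+\Delta_t,\qquad \widetilde X_t:=\sum_{j=1}^{t-1}b_jr_{t-j},\qquad \Delta_t:=\sum_{j=0}^\infty b_{t+j}r_{-j}.
\]

\section{Forecasts given finite past}

\noindent{\bf Assumption (A)} \ $\E\zeta_0=0$, $\E\zeta_0^2=1$, and $\zeta_0$ has a density $f>0$ such that $(\log f)''$ is bounded and continuous.

\medskip

\noindent{\bf Assumption (B)}
\begin{itemize}
\item[(i)] $Q$ is nonconstant, Lipschitz and twice continuously differentiable, and $Q\ge\omega$ for some $\omega>0$;
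\item[(ii)] $0\le\gamma<1$ and $\Lip^2B_2<1-\gamma$;
\item[(iii)] $b_1\ne0$ and $b_j=cj^{d-1}+b_j'$, where $c\ne0$, $0<d<1/2$ and $\sum_{j\ge1}j(b_j')^2<\infty$.
\end{itemize}

Assumption (A) holds for the standardized normal, logistic and Student laws. Condition (iii) allows $b_j'=O(j^{d-2})$ and hence ARFIMA-type weights. We make no claim under the mere condition $b_j\sim cj^{d-1}$. Put
\[
\psi(x):=1+xf'(x)/f(x),\qquad J:=\E\psi^2(\zeta_0).
\]
Thus $J$ is the Fisher information for the log-scale; $J=2$ for normal innovations.

Write $r_{s:t}=(r_s,\dots,r_t)$ and let $p(\cdot\,|\,\cdot)$ denote true conditional densities. Define
\begin{equation}\label{DI}
D_n:=\E\log\frac{p(r_n|\F_{n-1})}{p(r_n|r_{1:n-1})},\qquad I_n:=\sum_{t=1}^nD_t=\E\log\frac{p(r_{1:n}|\F_0)}{p(r_{1:n})}.
\end{equation}
Replacing a denominator in \eqref{DI} by any other density based on the same observations can only increase the expectation. So $D_n$ and $I_n$ are the optimal excess losses. By stationarity, $D_n$ is nonincreasing.

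Let $0\le n<N$ and let $\phi=(\phi_t)$ be a guess for $(\Delta_t)$. Put $\sigma_n(\phi)=0$ and
\begin{equation}\label{pphi}
\sigma_t^2(\phi):=Q^2(\widetilde X_t+\phi_t)+\gamma\sigma^2_{t-1}(\phi),\qquad
p_{n,N}(\phi):=\prod_{t=n+1}^N\frac{f(r_t/\sigma_t(\phi))}{\sigma_t(\phi)} .
\end{equation}
This is a density of $r_{n+1:N}$ given $r_{1:n}$. The choice $n=0$, $\phi=0$ gives the \emph{truncated filter} $\widetilde\sigma_t$ of \cite{GSS}.

Finally, consider the model \eqref{gq} with an unknown parameter $\theta=(\gamma,\omega,a,d,c)$. Let $\Theta$ be a compact subset of $\{0<\gamma<1,\ \omega>0,\ 0<d<1/2,\ c\ne0,\ B_2<1-\gamma\}$ with nonempty interior. Instead of setting the presample to zero, replace it by i.i.d.\ $N(0,1)$ variables $\varepsilon_j$ and integrate them out:
\begin{equation}\label{qn}
q_n(r_{1:n}):=\frac1{|\Theta|}\int_\Theta\E_\varepsilon\big[p^\theta_{0,n}(\phi^\theta)\big]\,d\theta,\qquad
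\phi^\theta_t:=c\sum_{j=0}^\infty(t+j)^{d-1}\varepsilon_j .
\end{equation}
Here $p^\theta_{0,n}$ is \eqref{pphi} computed with the parameter $\theta$. The ratios $q_t/q_{t-1}$ are one-step density forecasts.

\section{Main results}

Throughout, $\{r_t\}$ is the stationary solution of \eqref{model} under Assumptions (A) and (B), and $n\to\infty$.

\begin{theo}\label{thm1}
We have
\[
D_n\sim\frac{d^2}{2\pi^2}\,\frac{\log^2n}{n}\qquad\text{and}\qquad I_n\sim\frac{d^2}{6\pi^2}\,\log^3n .
\]
\end{theo}

\begin{theo}\label{thm2}
Assume in addition that $\E|r_0|^p<\infty$ for some $p>2/(1-2d)$. Then
\[
\E\big(\log\sigma_n-\E[\log\sigma_n|r_{1:n-1}]\big)^2\sim\frac{d^2}{\pi^2J}\,\frac{\log^2n}{n}.
\]
\end{theo}

\begin{theo}\label{thm3}
In the model \eqref{gq}, let $f$ be known and let the true parameter $\theta_0$, with memory parameter $d_0$, be an interior point of $\Theta$. Then the forecast \eqref{qn} satisfies
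\[
\E\log\frac{p(r_{1:n}|\F_0)}{q_n(r_{1:n})}\sim\frac{d_0^2}{6\pi^2}\log^3n .
\]
\end{theo}

So, to first order, no forecast has a smaller cumulative loss than \eqref{qn}, even one that uses $\theta_0$. Truncation is much worse.

\begin{prop}\label{trunc}
Both $\E\log^2(\sigma_n/\widetilde\sigma_n)$ and the excess logarithmic loss of the forecast $f(r_n/\widetilde\sigma_n)/\widetilde\sigma_n$ are of exact order $n^{2d-1}$.
\end{prop}

These results are first order asymptotics in $\log n$, and we do not claim that they are accurate at practical sample sizes. They rest on Lemmas \ref{lem1}--\ref{lem4} below.

We identify a sequence $(x_t)_{t\ge1}$ with the step function $x_{\lceil t\rceil}$ on $(0,\infty)$. If $\phi$ is a function, $\phi_t$ in \eqref{pphi} is its average over $(t-1,t]$. Write $\|\cdot\|_U$ for the norm in $L^2(U)$ and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Let
\[
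(Kg)(t):=c\int_0^\infty(t+s)^{d-1}g(s)\,ds .
\]
For a bounded interval $U$, $K_Ug$ is the restriction of $Kg$ to $U$; this is a Hilbert--Schmidt operator from $L^2(0,\infty)$ to $L^2(U)$. In Lemmas \ref{lem1} and \ref{lem4}, $\lambda>1$ is a fixed rational number, $n$ is a multiple of its denominator, and
\[
N:=\lambda n,\qquad W:=(n,N],\qquad L:=\log n,\qquad \kappa_d:=d^2/(2\pi^2).
\]
For a possibly empty interval $O\subset(0,n]$, put
\[
\Sigma_O:=K_W(1+K_O^*K_O)^{-1}K_W^* .
\]
This is the conditional covariance on $W$ of $K$ applied to white noise, given a noisy observation on $O$.

\begin{lem}\label{lem1}
{\rm(i)} The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\Sigma_O$ satisfy $\mu_j\le Cn^{2d}e^{-\alpha j}$, where $C,\alpha>0$ do not depend on $n,O$. Consequently, for $\rho\ge1$,
\begin{equation}\label{rho}
\begin{split}
\tr\,\rho\Sigma_O(1+\rho\Sigma_O)^{-1}&\le C(L+\log\rho),\\
\log\det(1+\rho\Sigma_O)&\le\log\det(1+\Sigma_O)+C(L+\log\rho)\log\rho .
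\end{split}
\end{equation}
{\rm(ii)} For $O=(0,n]$, $\ \liminf L^{-2}\,\frac12\log\det(1+\Sigma_O)\ge\kappa_d\log\lambda$.

\smallskip\noindent
{\rm(iii)} For every $\eta>0$ there is $A>0$ such that for $O=(ne^{-A},n]$,
\[
\limsup L^{-2}\,\tfrac12\log\det(1+\Sigma_O)\le\kappa_d\log\lambda+\eta .
\]
\end{lem}

\begin{lem}\label{lem2}
Let $0\le n<N$ be arbitrary integers and $W=(n,N]$. Let $\mathcal G\supset\F_n$ be a $\sigma$-field independent of $(\zeta_t)_{t>n}$. Let $\phi^0\in L^2(W)$ and a trace class operator $\Gamma\ge0$ on $L^2(W)$ be $\mathcal G$-measurable. Denote by $q(\phi^0,\Gamma)$ the average of $p_{n,N}(\phi)$ over $\phi\sim N(\phi^0,\Gamma)$. Then, with $w:=\Delta-\phi^0$,
\begin{multline*}
\E\Big[\log\frac{p(r_{n+1:N}|\F_n)}{q(\phi^0,\Gamma)}\,\Big|\,\mathcal G\Big]\le\tfrac12\log\det(1+\Gamma)\\
+C\big\{\tr\Gamma(1+\Gamma)^{-1}+\langle w,(1+\Gamma)^{-1}w\rangle+\sigma_n^2\big\}.
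\end{multline*}
Moreover, $I_n=O(\log^3n)$.
\end{lem}

A \emph{posterior copy of $\Delta$ given $r_{1:N}$} is defined as follows. Draw a new presample from the conditional law of $(r_s)_{s\le0}$ given $r_{1:N}$, conditionally independently of everything else, and compute $\widehat\Delta$ from it.

\begin{lem}\label{lem3}
Let $0<\epsilon<1$ and let $\widehat\Delta$ be a posterior copy given $r_{1:N}$. Then, as $N\to\infty$,
\[
\E\log^2\big(1+\|\widehat\Delta-\Delta\|_{(\epsilon N,N]}\big)=o(\log^2N).
\]
\end{lem}

The last lemma says that $\Delta$ can be moved in the direction $Kg$ almost as cheaply as if the presample were Gaussian white noise.

\begin{lem}\label{lem4}
Let $0<\eta<1$, and let $g\in L^2(0,\infty)$ satisfy $\|g\|^2+\|Kg\|_{(0,n]}^2\le1$. There are an $\F_0$-measurable function $\mathcal R\in L^2(W)$ and an $\F_n$-measurable variable $S$ with
\[
\E\|\mathcal R\|_W^2\le C,\qquad \E S^2\le Cn^\eta ,
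\]
where $C$ does not depend on $n,g$, and with the following property. For any $e_1,\dots,e_k\in L^2(W)$, $U:=(\langle e_j,\Delta\rangle)_{j\le k}$, and any smooth compactly supported function $F(u,z)$ on $\R^k\times\R^n$,
\begin{equation}\label{ibp}
\E\sum_{j=1}^k\partial_{u_j}F(U,r_{1:n})\,\langle e_j,K_Wg+\mathcal R\rangle=\E\big[F(U,r_{1:n})\,S\big].
\end{equation}
\end{lem}

Several of our tools come from other fields. Lemma \ref{lem1} combines the Szeg\H o--Kac formula with eigenvalue bounds of Widom's type \cite{Wid}; we prove what we need. Lemma \ref{lem2} adapts the regret bound for Gaussian process priors \cite{SKF}. Lemma \ref{lem3} starts from an information inequality of the kind used by Zhang~\cite{Zha}. Approximate integration by parts with adapted controls, as in Lemma \ref{lem4}, is in the spirit of Hairer and Mattingly~\cite{HM}. Lower bounds on information through Fisher information go back to Stam~\cite{Sta} and Efroimovich~\cite{Efr}.

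\section{Proofs}

Below, $C$ denotes positive constants which do not depend on $n$ or $N$. We begin with three elementary observations.

\smallskip\noindent{\it The scale family.} By (A), $|f'/f|\le C(1+|x|)$ and $|\psi|+|x\psi'|\le C(1+x^2)$. Since $(xf)'=\psi f$, integration by parts gives
\[
\E(f'/f)(\zeta_0)=\E\psi(\zeta_0)=0,\qquad J=-\E\zeta_0\psi'(\zeta_0)\in(0,\infty).
\]
Let $f_\sigma(x)=f(x/\sigma)/\sigma$. The Kullback--Leibler divergence ${\rm KL}(f_\sigma\|f_{\bar\sigma})$ is a function $\kl(u)$ of $u=\log(\sigma/\bar\sigma)$. We have $\kl(0)=\kl'(0)=0$, and $\kl''(u)=-\E[e^u\zeta_0\psi'(e^u\zeta_0)]$ is continuous and $O(e^{2|u|})$. Hence
\begin{equation}\label{kl}
\kl(u)\sim Ju^2/2\quad(u\to0),\qquad \kl(u)\le C(e^{|u|}-1)^2\le C(\sigma-\bar\sigma)^2\quad(\sigma,\bar\sigma\ge\omega).
\end{equation}
The function $u\mapsto\E[e^{2u}\zeta_0^2/(1+e^{2u}\zeta_0^2)]$ has a positive derivative. Therefore the total variation distance satisfies
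\begin{equation}\label{tv}
{\rm TV}(f_\sigma,f_{\bar\sigma})\ge C^{-1}\min(1,|u|).
\end{equation}

\noindent{\it Sensitivity of the volatility.} Put $\Lambda_t:=\sigma_{t-1}+|X_t-b_1r_{t-1}|$. This sequence is stationary and $\Lambda_t$ is $\F_{t-2}$-measurable. Fix the past up to time $t-2$ and two numbers $\delta,s$. Regard $\sigma_t$ and $\bar\sigma_t:=(Q^2(X_t+\delta)+\gamma s^2)^{1/2}$ as functions of $\zeta_{t-1}$. We claim that there is $\delta_0>0$, and for each $M$ a constant $c_M>0$, such that
\begin{equation}\label{sens}
\int\min\big(1,|\log(\bar\sigma_t/\sigma_t)|\big)f(\zeta_{t-1})\,d\zeta_{t-1}\ge c_M|\delta|\qquad\text{if }\Lambda_t\le M,\ |\delta|\le\delta_0 .
\end{equation}
Indeed, $Q^2$ is positive and nonconstant, so $(Q^2)'$ is nonconstant. Hence there are two bounded intervals such that, for $|\delta|\le\delta_0$, the values of $Q^2(x+\delta)-Q^2(x)$ on one differ from those on the other by at least $|\delta|/C$. So $|\bar\sigma_t^2-\sigma_t^2|\ge|\delta|/(2C)$ whenever $X_t$ belongs to a suitable one of these intervals, the choice not depending on $\zeta_{t-1}$. Since $b_1\ne0$, $f>0$ and $\omega\le\sigma_{t-1}\le M$, this event has probability bounded below in terms of $M$, and $\sigma_t$ is bounded on it. This proves \eqref{sens}.

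\smallskip\noindent{\it Smoothing $\Delta$.} Put $\xi(s):=r_{-\lfloor s\rfloor}$, $s\ge0$. The $r_t$ are uncorrelated, so $\E\|H\xi\|^2\le m\|H\|_{\HS}^2$ for every Hilbert--Schmidt operator $H$. We have $\Delta=B\xi$, where $B$ has the kernel $b_{\lceil t\rceil+\lfloor s\rfloor}$. By (B)(iii),
\begin{equation}\label{hs}
\|B-K\|_{\HS}^2\le C+C\sum_{j\ge1}j\big((b_j')^2+j^{2d-4}\big)<\infty .
\end{equation}
Thus $\Delta=K\xi+\Delta^{\rm r}$, where $\E\|\Delta^{\rm r}\|_{(0,\infty)}^2<\infty$. Also $\E\Delta_t^2\le Ct^{2d-1}$.

\pf{Lemma \ref{lem1}}
Write $K=ct^dG$, where $G$ has the kernel $t^{-d}(t+s)^{d-1}$. The unitary change of variables $g(t)\mapsto e^{x/2}g(e^x)$ turns $G$ into convolution on $\R$ with
\[
k(x)=e^{-x/2}(1+e^{-x})^{d-1}.
\]
The Fourier transform of $k$ is the beta function ${\rm B}(\frac12+iy,\frac12-d-iy)$. By Stirling's formula its squared modulus $\mathfrak s(y)$ satisfies $\log\mathfrak s(y)\sim-2\pi|y|$. The singular values $s_j(A)$ of $G_U$, $U=(u,ue^A]$, do not depend on $u$. We first show that
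\begin{equation}\label{sj}
s_j(A)\le C_Ae^{-\alpha(A)j},\qquad\text{where }\alpha(A)>0\text{ and }A\alpha(A)\to\pi^2\quad(A\to\infty).
\end{equation}

Let $\tau<\pi$. If $\|g\|\le1$, then $k*g$ is analytic and bounded by $C_\tau$ in the strip $|{\rm Im}\,z|\le\tau$. Take equidistant points $x_1,\dots,x_j$ from $-\sqrt A$ to $A+\sqrt A$, with spacing $\delta$. Suppose that $k*g$ vanishes at these points, which amounts to $j$ linear conditions on $g$. The factors $\tanh(\pi(z-x_i)/4\tau)$ have modulus one on the boundary of the strip. By the maximum principle, for $0\le x\le A$,
\[
|k*g(x)|\le C_\tau\prod_{i=1}^j\Big|\tanh\frac{\pi(x-x_i)}{4\tau}\Big|\le C_\tau\exp\Big\{-2\sum_{1\le i\le\sqrt A/\delta}\log\coth\frac{\pi i\delta}{4\tau}\Big\}.
\]
By the min-max principle, the bound in \eqref{sj} holds with any
\[
\alpha(A)<\frac{2}{A+2\sqrt A}\int_0^{\sqrt A}\log\coth\frac{\pi x}{4\tau}\,dx .
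\]
As $2\int_0^\infty\log\coth(\pi x/4\tau)\,dx=\pi\tau$, we get \eqref{sj} by letting $\tau\uparrow\pi$.

Since $\Sigma_O\le K_WK_W^*$, \eqref{sj} gives the eigenvalue bound in (i). The first line of \eqref{rho} follows at once, and the second follows by integrating the first with respect to $\log\rho$.

Next, put $\mu=c^2n^{2d}$ and $F(A):=\frac12\sum_j\log(1+\mu s_j^2(A))$. By \eqref{sj}, for fixed $A$,
\begin{equation}\label{Fup}
F(A)\le(1+o(1))\frac{\log^2\mu}{8\alpha(A)}=(1+o(1))\frac{\pi^2}{\alpha(A)}\,\kappa_dL^2 .
\end{equation}
Let $\Pi$ be the projection on $L^2(U)$. Jensen's inequality in an eigenbasis of $\Pi GG^*\Pi$ gives, for all $A$,
\[
F(A)\ge\tfrac12\tr\,\Pi\log(1+\mu GG^*)\Pi=A\,\mathfrak r,\qquad
\mathfrak r:=\frac1{4\pi}\int_\R\log(1+\mu\mathfrak s(y))\,dy\sim\kappa_dL^2 .
\]
Let $h=\log\lambda$, $O_A=(ne^{-A},n]$ and $\Sigma^A:=\mu G_W(1+\mu G_{O_A}^*G_{O_A})^{-1}G_W^*$. Factorizing the determinant, we obtain
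\[
\tfrac12\log\det(1+\Sigma^A)=F(A+h)-F(A).
\]
The left side is nonincreasing in $A$. Hence it is at least $\lim_{i\to\infty}F(ih)/i\ge h\mathfrak r$ for every $A$, and it is at most $hF(A)/A$ when $A$ is a multiple of $h$.

It remains to return to $K$. On $W$, $t^d/n^d$ lies between $1$ and $\lambda^d$. Moreover,
\[
1+K_{(0,n]}^*K_{(0,n]}\le C(1+\mu G_{O_L}^*G_{O_L}),\qquad 1+K_{O_A}^*K_{O_A}\ge e^{-2dA}(1+\mu G_{O_A}^*G_{O_A}).
\]
So, up to constant factors, the eigenvalues of $\Sigma_{(0,n]}$ dominate those of $\Sigma^L$, and the eigenvalues of $\Sigma_{O_A}$ are dominated by those of $\Sigma^A$. By \eqref{rho}, constant factors change the log-determinant by $O(L)$. This proves (ii). Together with \eqref{Fup} and \eqref{sj} it also proves (iii). \eop

\pf{Lemma \ref{lem2}}
By \eqref{kl} and \eqref{lip}, for each fixed $\phi$,
\begin{equation}\label{klphi}
\E\Big[\log\frac{p(r_{n+1:N}|\F_n)}{p_{n,N}(\phi)}\,\Big|\,\mathcal G\Big]\le C\big(\|\Delta-\phi\|_W^2+\sigma_n^2\big).
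\end{equation}
Let $\pi=N(\phi^0,\Gamma)$. For any probability measure $\pi'$, Jensen's inequality gives
\[
\log q(\phi^0,\Gamma)\ge\int\log p_{n,N}(\phi)\,\pi'(d\phi)-{\rm KL}(\pi'\|\pi).
\]
Take an orthonormal basis $(e_j)$ of eigenvectors of $\Gamma$, with eigenvalues $\mu_j$, and put $w_j=\langle w,e_j\rangle$. Then $\pi$ is the law of $\phi^0+\sum_j\sqrt{\mu_j}\,y_je_j$ with independent standard normal $y_j$. Let $\pi'$ correspond to independent $y_j\sim N\big(\sqrt{\mu_j}\,w_j/(1+\mu_j),\,1/(1+\mu_j)\big)$. It is $\mathcal G$-measurable, and
\begin{align*}
{\rm KL}(\pi'\|\pi)&\le\frac12\sum_j\Big\{\log(1+\mu_j)+\frac{\mu_jw_j^2}{(1+\mu_j)^2}\Big\},\\
\int\|\Delta-\phi\|_W^2\,\pi'(d\phi)&=\sum_j\Big\{\frac{\mu_j}{1+\mu_j}+\frac{w_j^2}{(1+\mu_j)^2}\Big\}.
\end{align*}
Integrating \eqref{klphi} over $\pi'$ proves the first claim.

Now take $N=2n$, $\phi^0=0$ and $\Gamma=K_WK_W^*$. By \eqref{hs},
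\[
\E\langle\Delta,(1+\Gamma)^{-1}\Delta\rangle\le C+2m\tr\Gamma(1+\Gamma)^{-1}.
\]
Lemma \ref{lem1}(i) then gives $I_{2n}-I_n=O(\log^2n)$. Also $I_1\le C\E\sigma_1^2<\infty$ by \eqref{kl}. Summing over powers of two gives $I_n=O(\log^3n)$. \eop

\pf{Lemma \ref{lem3}}
Let $z$ and $\widehat z$ be the presample and its posterior copy. Let $p_z$ be the conditional density of $r_{1:N}$ given $z$, and $\bar p$ the unconditional density. For $2\le t\le N$, let $1-h_t$ be the Hellinger affinity between the conditional laws of $(r_{t-1},r_t)$ given $r_{1:t-2}$ under $p_z$ and under $p_{\widehat z}$. Let $\mathcal H$ be the sum of $h_t$ over the even $t$, or over the odd $t$.

Since $e^h(1-h)\le1$, successive integration gives $\int\sqrt{p_zp_{\widehat z}}\,e^{\mathcal H}\,dr_{1:N}\le1$ for fixed $z,\widehat z$. The triple $(z,\widehat z,r_{1:N})$ has density $p_zp_{\widehat z}/\bar p$ with respect to the product of two copies of the law of $z$ and Lebesgue measure. Hence
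\[
\E\big[e^{\mathcal H}\,\bar p/\sqrt{p_zp_{\widehat z}}\,\big]\le1 .
\]
The pairs $(z,r_{1:N})$ and $(\widehat z,r_{1:N})$ have the same law, so Jensen's inequality gives $\E\mathcal H\le I_N$. Therefore
\begin{equation}\label{hsum}
\E\sum_{t=2}^Nh_t\le2I_N=O(\log^3N).
\end{equation}

Put $\delta=\widehat\Delta-\Delta$. For two joint laws $P,\bar P$ of a pair $(x,y)$ we have
\[
\E_P{\rm TV}(P_{y|x},\bar P_{y|x})\le2\,{\rm TV}(P,\bar P).
\]
Also ${\rm TV}^2\le2h$, where $1-h$ is the affinity. By \eqref{tv} and \eqref{sens}, it follows that $h_t\ge c_M^2\delta_t^2/C$ whenever $\Lambda_t\le M$ and $|\delta_t|\le\delta_0$. Let $U=(\epsilon N,N]$ and $\eta>0$. By \eqref{hsum},
\[
\frac1N\sum_{t\in U}\P(|\delta_t|>N^{\eta-1/2})\le\P(\Lambda_0>M)+\max_{t\in U}\P(|\delta_t|>\delta_0)+\frac{C\log^3N}{c_M^2N^{2\eta}} .
\]
Letting $N\to\infty$ and then $M\to\infty$, we see that the left side tends to zero.

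Expand $K\xi$ in a Taylor series at the point $N$. Since $|\binom{d-1}{j}|\le1$, the supremum over $U$ of the $j$th term has $L^2(\P)$-norm at most $C(1-\epsilon)^j$. The same holds for the posterior copy. In view of \eqref{hs}, there is a random polynomial $P$ of degree $k\le C\log N$ with $\E\|\delta-P\|_U^2\le C$. Consequently, the proportion $\upsilon$ of $U$ on which $|P|>2N^{\eta-1/2}$ tends to zero in probability.

The Remez inequality \cite[Thm.~5.1.1]{BE} bounds $\sup_U|P|$ by $T_k\big(\frac{1+\upsilon}{1-\upsilon}\big)$ times the supremum over the remaining set, where $T_k$ is the Chebyshev polynomial. For $\upsilon\le1/2$ this factor is at most $e^{Ck\sqrt\upsilon}$. Hence $\|\delta\|_U\le N^{2\eta}$ with probability tending to one. As $\eta$ is arbitrary, $\log(1+\|\delta\|_U)/\log N\to0$ in probability. The squares of these ratios are uniformly integrable because $\E\|\delta\|_U^2\le CN$. \eop

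\pf{Lemma \ref{lem4}}
We perturb the returns $r_s$ with $-R<s\le0$, where $R=\lceil n^{1/(1-2d)}\rceil$. Put $g_s=\int_{|s|}^{|s|+1}g$ for these $s$, so that $\sum_sg_s^2\le1$.

\smallskip\noindent{\it The compensating filters.} Let $\vartheta=\eta(1-2d)$ and fix an integer $\nu>1/\vartheta$. Let $\ell_u=\lceil|u|^{1-\vartheta}\rceil$, let $\mathsf u_\ell$ be the uniform distribution on $\{1,\dots,\ell\}$, and let $\mathsf e$ be the unit mass at $0$. For $u\le-s_0$ define $\varphi_u$ by
\[
\mathsf e-\varphi_u=(\mathsf e-\mathsf u_{\ell_u})^{*\nu},
\]
and put $\varphi_u=0$ for $-s_0<u\le0$. The filter $\varphi_u$ is supported in $[1,\nu\ell_u]$ and bounded by $2^\nu/\ell_u$. We take $s_0$ so large that $\nu\ell_u\le|u|/2$ for $u\le-s_0$. With $b_j=0$ for $j\le0$, put
\[
\beta_{t,u}:=b_{t-u}-\sum_j\varphi_u(j)\,b_{t-u-j}.
\]
We claim that, if $s_0$ is large enough,
\begin{equation}\label{beta}
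\Lip^2\,\sup_t\sum_{u\le0}\beta_{t,u}^2<1-\gamma,\qquad \sum_{t\ge1}\sum_{u\le0}\beta_{t,u}^2<\infty .
\end{equation}

For the first relation, note that $|\beta_{t,u}-b_{t-u}|\le\bar b_{t-u}$, where
\[
\bar b_i:=\sup_{\ell\ge\ell_{-s_0}}\frac{2^\nu}{\ell}\sum_{j=1}^{\nu\ell}|b_{i-j}| .
\]
The sequence $\bar b$ is dominated by a multiple of the Hardy--Littlewood maximal function of $b$, which is in $\ell^2$. It tends to zero pointwise as $s_0\to\infty$. So $\sum_i\bar b_i^2\to0$, and (B)(ii) applies.

For the second relation, the terms with $u>-s_0$ contribute at most $s_0B_2$. Let $u\le-s_0$. The part of $\beta_{t,u}$ coming from $cj^{d-1}$ is an average of $\nu$th order differences with steps at most $\ell_u$. It is therefore bounded by
\[
C\ell_u^\nu(t+|u|)^{d-1-\nu}\le C|u|^{-1}(t+|u|)^{d-1},
\]
which is square summable in $(t,u)$. The squares of the part coming from $b'$ sum over $t\ge1$ to at most $4^\nu\sum_{j\ge|u|/2}(b_j')^2$. This is summable in $u$ by (B)(iii), and \eqref{beta} is proved.

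\smallskip\noindent{\it The perturbation.} Define recursively, for $-R<s\le0$,
\begin{equation}\label{V}
V_s:=\zeta_s\dot\sigma_s+v_s,\qquad v_s:=g_s-\sum_{-R<u<s}\varphi_u(s-u)\,\zeta_u\dot\sigma_u ,
\end{equation}
and $V_s:=0$ for all other $s$. Here the dot denotes the derivative when the returns are moved in the direction $V$:
\[
\dot X_t=\sum_{s<t}b_{t-s}V_s,\qquad \dot\sigma_t=\sigma_t^{-1}\sum_{\ell\ge0}\gamma^\ell(QQ')(X_{t-\ell})\,\dot X_{t-\ell}.
\]
Thus the feedback term $\zeta_u\dot\sigma_u$ is let through at time $u$ and is offset during the next $\nu\ell_u$ steps. The variables $\dot\sigma_s$ and $v_s$ are predictable. By the Cauchy--Schwarz inequality and \eqref{V},
\begin{equation}\label{dot}
\dot\sigma_t^2\le\Lip^2\sum_{\ell\ge0}\gamma^\ell\dot X_{t-\ell}^2,\qquad
\dot X_t=\sum_sb_{t-s}g_s+\sum_{-R<u\le0}\beta_{t,u}\zeta_u\dot\sigma_u .
\end{equation}
By induction, all these variables are square integrable. The $\zeta_u\dot\sigma_u$ are martingale differences, and $|\sum_sb_{t-s}g_s|^2\le B_2$. So \eqref{dot} and the first relation in \eqref{beta} give $\max_{t\le0}\E\dot X_t^2\le C$ and $\max_{t\le0}\E\dot\sigma_t^2\le C$. It follows that
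\begin{equation}\label{vs}
\sum_s\E v_s^2\le1+C\sum_{-R<u\le-s_0}\ell_u^{-1}\le CR^\vartheta\le Cn^\eta .
\end{equation}

For $t\ge1$ the derivative of $\Delta_t$ is $\dot X_t$. The first sum in \eqref{dot} equals $B(g1_{(0,R)})(t)$. By \eqref{hs}, its distance from $Kg$ in $L^2(0,N)$ is at most $C+C(NR^{2d-1})^{1/2}\le C$. The second sum has a bounded expected squared norm by the second relation in \eqref{beta}. Hence $\mathcal R:=\dot X-Kg$ satisfies $\E\|\mathcal R\|_{(0,N]}^2\le C$. Since $\|Kg\|_{(0,n]}\le1$, we also obtain from \eqref{dot} that
\begin{equation}\label{sig}
\sum_{t=1}^n\E\dot\sigma_t^2\le C .
\end{equation}

\smallskip\noindent{\it Integration by parts.} Given $\F_{-R}$, the vector $(r_t)_{-R<t\le n}$ has the density $p=\prod_tf(r_t/\sigma_t)/\sigma_t$, and $V$ is a $C^1$ vector field on $\R^{R+n}$. As $\zeta_s=r_s/\sigma_s$, we have
\[
\operatorname{div}V=\sum_{s\le0}\frac{\dot\sigma_s}{\sigma_s},\qquad
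V\cdot\nabla\log p=\sum_t\Big\{\frac{f'}{f}(\zeta_t)\,\frac{V_t-\zeta_t\dot\sigma_t}{\sigma_t}-\frac{\dot\sigma_t}{\sigma_t}\Big\}.
\]
Therefore $\operatorname{div}(pV)=-pS$, where
\[
S:=-\sum_{-R<s\le0}\frac{f'}{f}(\zeta_s)\frac{v_s}{\sigma_s}+\sum_{t=1}^n\psi(\zeta_t)\frac{\dot\sigma_t}{\sigma_t}.
\]
This is a sum of martingale differences, so $\E S^2\le Cn^\eta$ by \eqref{vs} and \eqref{sig}. Both $V$ and $S$ are integrable, and $F(U,r_{1:n})$ is a bounded function of $(r_t)_{-R<t\le n}$ with bounded gradient. The divergence theorem, applied with a cutoff tending to one, gives $\E[V\cdot\nabla F]=\E[FS]$. Since $V_t=0$ for $t\ge1$, this is \eqref{ibp}. \eop

\pf{Theorem \ref{thm1}}
We shall prove that, for every rational $\lambda>1$,
\begin{equation}\label{inc}
I_N-I_n\sim\kappa_d\,L^2\log\lambda .
\end{equation}
This suffices. Monotonicity gives $(N-n)D_N\le I_N-I_n\le(N-n)D_n$. Hence all limit points of $nD_n/(\kappa_dL^2)$ lie between $\log\lambda/(\lambda-1)$ and $\lambda\log\lambda/(\lambda-1)$. Letting $\lambda\downarrow1$ gives the result for $D_n$, and summation gives the result for $I_n$.

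\smallskip\noindent{\it Upper bound in \eqref{inc}.} Fix $\eta>0$. Take $O=(ne^{-A},n]$ from Lemma \ref{lem1}(iii) and write $\Sigma=\Sigma_O$. Put
\[
\mathcal D:=K_W(1+K_O^*K_O)^{-1},\qquad \mathcal P:=\mathcal DK_O^* .
\]
Then $K_W-\mathcal PK_O=\mathcal D$ and $\mathcal D\mathcal D^*+\mathcal P\mathcal P^*=\Sigma$. Let $\widehat\Delta$ be a posterior copy given $r_{1:n}$, and consider the forecast
\[
q:=\sum_{i\ge0}2^{-i-1}q(\mathcal P\widehat\Delta,\,2^i\Sigma).
\]
Given $r_{1:n}$, the copy $\widehat\Delta$ is independent of $r_{n+1:N}$. Therefore $I_N-I_n\le\E\log\{p(r_{n+1:N}|\F_n)/q\}$.

Let $\rho$ be the least power of $2$ which is at least $1+\|\widehat\Delta-\Delta\|_O^2$. Then $q\ge(2\rho)^{-1}q(\mathcal P\widehat\Delta,\rho\Sigma)$, and $\E\log^2\rho=o(L^2)$ by Lemma \ref{lem3}. We apply Lemma \ref{lem2} with $\mathcal G=\F_n\vee\sigma(\widehat\Delta)$ and $\Gamma=\rho\Sigma$. Here
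\[
w=\mathcal D\xi+\mathcal P(\Delta-\widehat\Delta)-\mathcal P\Delta^{\rm r}+\Delta^{\rm r},
\]
where the arguments of $\mathcal P$ are restricted to $O$ and the last term to $W$. Since $\mathcal P\mathcal P^*\le\Sigma$, the operator $(1+\rho\Sigma)^{-1/2}\mathcal P$ has norm at most $\rho^{-1/2}$. Using also $\mathcal D\mathcal D^*\le\Sigma$ and $\rho\ge1$, we get
\[
\E\langle w,(1+\rho\Sigma)^{-1}w\rangle\le C\tr\Sigma(1+\Sigma)^{-1}+C=O(L).
\]
Thus, by \eqref{rho},
\begin{align*}
I_N-I_n&\le\tfrac12\log\det(1+\Sigma)+C\,\E\big[(L+\log\rho)(1+\log\rho)\big]\\
&\le(\kappa_d\log\lambda+\eta+o(1))L^2 .
\end{align*}

\smallskip\noindent{\it Lower bound in \eqref{inc}.} Now take $O=(0,n]$ and $\Sigma=\Sigma_O$. Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $\Sigma$ which are at least $1$, with orthonormal eigenfunctions $e_i$. By Lemma \ref{lem1}(i),(ii), we have $k\le C_0L$ and
\begin{equation}\label{sumlog}
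\frac12\sum_{i=1}^k\log\mu_i\ge\tfrac12\log\det(1+\Sigma)-O(L)\ge(\kappa_d\log\lambda-o(1))L^2 .
\end{equation}
The functions $g_i:=\mu_i^{-1/2}(1+K_O^*K_O)^{-1}K_W^*e_i$ satisfy
\[
K_Wg_i=\sqrt{\mu_i}\,e_i,\qquad \|g_i\|^2+\|Kg_i\|_O^2=1 .
\]
Fix $0<\eta<1$ and let $S_i,\mathcal R_i$ be given by Lemma \ref{lem4} for $g_i$. Define $Y\in\R^k$ by $Y_j=\langle e_j,\Delta\rangle+\varepsilon_j$, where the $\varepsilon_j$ are standard normal and independent of each other and of the process.

The difference $I_N-I_n$ is the mutual information between $\F_0$ and $r_{n+1:N}$ given $r_{1:n}$. Let $h$ denote differential entropy. By the data processing inequality,
\begin{equation}\label{dpi}
I_N-I_n\ge h(Y|r_{1:n})-h(Y|r_{1:N}).
\end{equation}

Apply \eqref{ibp} conditionally on $\varepsilon$, and remove the terms containing $\mathcal R_i$ by Gaussian integration by parts in $\varepsilon$. For every test function $F$ this gives
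\[
\sqrt{\mu_i}\;\E\,\partial_{y_i}F(Y,r_{1:n})=\E\Big[F(Y,r_{1:n})\Big(S_i-\sum_{j=1}^k\varepsilon_j\langle e_j,\mathcal R_i\rangle\Big)\Big].
\]
The variable in parentheses has second moment at most $Cn^\eta$. Its conditional expectation given $(Y,r_{1:n})$ is $-\sqrt{\mu_i}\,\partial_{y_i}\log p(Y|r_{1:n})$. So the Fisher information matrix $\mathcal J$ of the conditional law of $Y$ given $r_{1:n}$ satisfies $\E\mathcal J_{ii}\le Cn^\eta/\mu_i$.

Stam's inequality \cite{Sta}, in its affine invariant form, states that a smooth density on $\R^k$ with finite variance and Fisher information matrix $\mathcal J$ has entropy at least $\frac k2\log(2\pi e)-\frac12\log\det\mathcal J$. Combined with the inequalities of Hadamard and Jensen, it yields
\begin{equation}\label{h1}
h(Y|r_{1:n})\ge\frac12\sum_{i=1}^k\log\mu_i-\frac k2\log(Cn^\eta).
\end{equation}

Next, let $\widehat\Delta$ be a posterior copy given $r_{1:N}$ and put $\widehat Y_j=\langle e_j,\widehat\Delta\rangle$. By conditional independence, $h(Y|r_{1:N})\le h(Y-\widehat Y)$. The integral of $(1+|y|)^{-k-1}$ over $\R^k$ is bounded uniformly in $k$. Comparing with the corresponding density and using Lemma \ref{lem3}, we obtain
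\begin{equation}\label{h2}
h(Y|r_{1:N})\le C+(k+1)\,\E\log\big(1+\|\Delta-\widehat\Delta\|_W+|\varepsilon|\big)=o(L^2).
\end{equation}
Relations \eqref{sumlog}--\eqref{h2} give $\liminf L^{-2}(I_N-I_n)\ge\kappa_d\log\lambda-C_0\eta/2$. The constant $C_0$ does not depend on $\eta$, so \eqref{inc} follows. \eop

\pf{Theorem \ref{thm2}}
Denote the mean square error by $\mathcal M_n$ and put $\mathcal O=\sigma(r_{1:n-1})$. By the Burkholder and Minkowski inequalities, $\E|\Delta_t|^p\le Ct^{p(d-1/2)}$. Hence \eqref{lip} gives $\E|\sigma_n-\widetilde\sigma_n|^p=o(1/n)$. Let $w=\log(\sigma_n/\widetilde\sigma_n)$. Since $e^{|w|}-1\le|\sigma_n-\widetilde\sigma_n|/\omega$, for each fixed $0<\epsilon<1$ we have
\begin{equation}\label{tail}
\E\big[e^{2|w|};\,|w|>\epsilon\big]=o(1/n).
\end{equation}
Put $w_\epsilon=w1(|w|\le\epsilon)$, $\bar w=\E[w_\epsilon|\mathcal O]$ and $u=w_\epsilon-\bar w$. Then $|u|\le2\epsilon$, and $\mathcal M_n^{1/2}=(\E u^2)^{1/2}+o(n^{-1/2})$ by \eqref{tail}.

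Using the forecast with scale $\widetilde\sigma_ne^{\bar w}$, we get from \eqref{kl} and \eqref{tail} that
\[
D_n\le\E\kl(w-\bar w)\le(J/2+o_\epsilon(1))\,\E u^2+o(1/n),
\]
where $o_\epsilon(1)$ does not depend on $n$ and vanishes as $\epsilon\to0$.

For the converse, let $Z=r_ne^{-\bar w}/\widetilde\sigma_n$. It equals $e^u\zeta_n$ on $\{|w|\le\epsilon\}$. The quantity $D_n$ is at least the mutual information of $u$ and $Z$ given $\mathcal O$. Let $\chi$ be smooth with compact support, and let $u'$ be a copy of $u$ which is conditionally independent of $Z$ given $\mathcal O$. The Donsker--Varadhan formula and $\log x\le x-1$ give
\[
D_n\ge\E[u\chi(Z)]-\E\big[e^{u'\chi(Z)}-1\big].
\]
We expand in $u$ and $u'$, using $\E[u|\mathcal O]=0$, $\P(|w|>\epsilon)=o(1/n)$ and $\E\zeta_0\chi'(\zeta_0)=-\E(\chi\psi)(\zeta_0)$. The result is
\[
D_n\ge\big\{-\E(\chi\psi)(\zeta_0)-\tfrac12\E\chi^2(\zeta_0)-C_\chi\epsilon\big\}\,\E u^2-o(1/n).
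\]
Let $n\to\infty$, then $\epsilon\to0$, and finally $\chi\to-\psi$ in $L^2(f)$. Since $nD_n\to\infty$, the two bounds give $D_n\sim J\mathcal M_n/2$. Theorem \ref{thm1} completes the proof. \eop

\pf{Theorem \ref{thm3}}
The loss is at least $I_n$, so only the upper bound needs proof. Write $q^\theta$ for the integrand in \eqref{qn}, and restrict the integral to the ball $|\theta-\theta_0|\le1/n$. By Jensen's inequality, the loss is at most $5L+C$ plus the supremum over this ball of $\E\log\{p(r_{1:n}|\F_0)/q^\theta\}$.

Let $\sigma_t^\theta$ and $\Delta^\theta=B_\theta\xi$ be computed from the infinite past with parameter $\theta$. The variable $\sigma_t^\theta$ is the $\ell^2$-norm of the sequence $\gamma^{\ell/2}(\omega,\,a+X^\theta_{t-\ell})$, $\ell\ge0$. This sequence is Lipschitz in $\theta$ near $\theta_0$ in the mean square sense. Hence $\sum_{t\le n}\E(\sigma_t^\theta-\sigma_t)^2\le C$.

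Consequently, \eqref{klphi} holds for $p^\theta_{0,n}(\phi)$, with $\Delta^\theta$ in place of $\Delta$ and with $\sigma_0^2$ replaced by a variable of bounded mean. Restrict the output of $B_\theta$ to $(0,n]$. The proof of Lemma \ref{lem2}, with $\phi^0=0$ and $\Gamma=B_\theta B_\theta^*$, gives
\[
\E\log\frac{p(r_{1:n}|\F_0)}{q^\theta}\le C+\tr\Phi(B_\theta^*B_\theta),\qquad \Phi(x):=\tfrac12\log(1+x)+\frac{Cx}{1+x}.
\]
The function $\Phi$ is increasing and concave with $\Phi(0)=0$. Therefore $\tr\Phi$ is monotone and subadditive on positive operators (Rotfel'd's inequality \cite{Rot}).

Let $K$ correspond to $\theta_0$. By \eqref{hs} and $|\theta-\theta_0|\le1/n$, we have $\|B_\theta-K_{(0,n]}\|_{\HS}\le C$. Also $\|K_{(0,1]}\|_{\HS}<\infty$. Cover $(1,n]$ by the intervals $(e^{(i-1)A},e^{iA}]$, $1\le i\le L/A+1$. By \eqref{sj},
\[
\tr\Phi(B_\theta^*B_\theta)\le C+\sum_i\sum_j\Phi\big(Ce^{2d_0Ai}s_j^2(A)\big)\le(1+o(1))\frac{d_0^2L^3}{6A\alpha(A)} .
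\]
It remains to let $A\to\infty$. \eop

\pf{Proposition \ref{trunc}}
The upper bounds follow from \eqref{kl}, \eqref{lip} and $\E\Delta_t^2\le Ct^{2d-1}$. By \eqref{tv} and Pinsker's inequality, both quantities are at least $C^{-1}\E\min(1,\log^2(\sigma_n/\widetilde\sigma_n))$. Apply \eqref{sens} with $\delta=-\Delta_n$ and $s=\widetilde\sigma_{n-1}$. We obtain the lower bound
\[
C^{-1}c_M^2\,\E\big[\Delta_n^2;\ \Lambda_n\le M,\ |\Delta_n|\le\delta_0\big].
\]
By the invariance principle for stationary ergodic martingale differences \cite[Thm.~23.1]{Bil} and summation by parts, $n^{1/2-d}\Delta_n$ converges in law to a nondegenerate normal variable. The weights $b_j'$ and the lags exceeding a large multiple of $n$ are negligible here in $L^2$. Since $\{\Lambda_n\}$ is tight, for large $M$ the last expectation is at least $C^{-1}n^{2d-1}$. \eop

\end{document}
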